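# The Minimal Penalty in Logistic Regression Clustering When Objects Are Classified Before They Respond

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

In logistic regression clustering, each of $n$ objects supplies an explanatory $p$-vector $x_j$ and a proportion $y_j$ of successes in $m_j$ trials. The objects belong to $k_0$ hidden clusters, each with its own logistic curve. Qian, Rao, Wu and Shao (2008) proposed to compare partitions by Criterion LG-C, the clusterwise negative maximum log-likelihood plus a penalty $q(k)A_n$ for $k$ clusters; see also Shao and Wu (2005). They argued that if $A_n/\log\log n\to\infty$ and $A_n/n\to0$, then the true partition is eventually preferred to any given nested sequence of partitions with the wrong number of clusters.

A nested sequence arises when objects are classified on arrival and no decision is revised. Their argument applies the law of the iterated logarithm of Qian and Field (2002) within clusters, and so treats the decisions as unrelated to the responses. Some restriction of this kind is needed. If the decision on an object may use its own response, an extra cluster gains order $n$ in log-likelihood (Remark 3.2), a form of the bias described by Bryant and Williamson (1978). The obvious safeguard is to classify each object before its response is seen. *Does this prevent overfitting, and if not, how large must the penalty be?*

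This paper finds the exact threshold. We assume that the model has an intercept, that $p\ge2$, that the $m_j$ are bounded, and that every true cluster holds a positive share of the objects. The covariate vectors are independent and bounded, with densities that are bounded above, and bounded below on a common cube. Then each superfluous cluster can almost surely gain $(\kappa+o(1))\log n$ in log-likelihood, and no more, where $\kappa$ is given in Table 1. Theorem 3.1 also covers samples containing both kinds of response.

**Table 1.** The constant $\kappa$

| | $k_0=1$ | $k_0\ge2$ |
|---|---|---|
| all $m_j=1$ | $p-1$ | $p-1$ |
| all $m_j\ge2$ | $(p-1)/3$ | $p/3$ |

Thus every penalty of order $o(\log n)$ can be defeated. The BIC penalty of $(p/2)\log n$ per cluster is safe when each object has at least two trials, but it can be defeated for binary data with $p\ge3$. For $k_0=1$, the rules attaining $\kappa$ need no knowledge of the true parameter. For $k_0\ge2$ they use the true labels and parameters, so the result is a worst case over competing classifications. Rules that ignore all responses gain only $O(\log\log n)$.

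It is known that feedback can destroy the iterated logarithm rate in linear regression. Lai and Wei (1982) gave the basic example. Lattimore (2023) showed in continuous time that the log-determinant bound of Abbasi-Yadkori, Pál and Szepesvári (2011) cannot be improved in general. Whitehouse, Wu and Ramdas (2023) and Chen et al. (2026) give further self-normalized bounds. For logistic regression, Chardon, Pathak and Zhivotovskiy (2026) study the worst-case likelihood ratio over non-adaptive designs chosen for each $n$.

In the examples of Lai and Wei and of Lattimore, the covariates are chosen at will. Here they can only be accepted or declined, and the time spent waiting for suitable ones determines $\kappa$. We know of no earlier determination of these constants, even for a single subsample of a homogeneous population.

Section 2 sets up the notation. Section 3 states the results and proves the upper bounds. Section 4 constructs two classifications that attain them. The auxiliary lemmas are proved in the appendix.

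## 2 Notation and Preliminaries

Object $j=1,2,\ldots$ has a nonrandom label $z_j\in\{1,\ldots,k_0\}$ and a nonrandom number of trials $m_j$. The true partition $\Pi_0$ has clusters $\mathcal O_i=\{j:z_j=i\}$, with pairwise distinct parameters $\beta_{01},\ldots,\beta_{0k_0}\in\mathbb R^p$. The pairs $(x_j,y_j)$ are independent. Given $x_j$,
$$m_jy_j\sim B(m_j,\pi_j),\qquad \pi_j=h(x_j'\beta_{0z_j}),\qquad h(\eta)=e^\eta/(1+e^\eta).$$
With $\psi(\eta)=\log(1+e^\eta)$, the loss of object $j$ at $\beta$ is
$$\begin{aligned}\xi_j(\beta)&=m_j\{\psi(x_j'\beta)-y_jx_j'\beta\}\\&=m_j\{\log(1+e^{-|x_j'\beta|})+(1-y_j)(x_j'\beta)^++y_j(x_j'\beta)^-\}.\end{aligned}\tag{1}$$

For a set $\mathcal C$ of objects write $\mathcal C^{(n)}=\mathcal C\cap\{1,\ldots,n\}$. Criterion LG-C gives a partition $\Pi=\{\mathcal C_1,\ldots,\mathcal C_k\}$ the score
$$D_n(\Pi)=\sum_{s=1}^k\inf_\beta\sum_{j\in\mathcal C_s^{(n)}}\xi_j(\beta)+q(k)A_n,$$
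where $q$ is strictly increasing. Smaller scores are preferred.

Let $\mathcal F_j$ be generated by the first $j$ pairs, and $\mathcal F_j^-$ by $\mathcal F_{j-1}$ and $x_j$. A random set $\mathcal C$ is *predictable* if $\{j\in\mathcal C\}\in\mathcal F_j^-$ for all $j$. A *sequential classification* is a partition of all the objects into $k$ predictable sets, with $k$ fixed. It is *response-free* if the decision on object $j$ depends only on $x_1,\ldots,x_j$.

Put
$$\ell_j(\beta)=\xi_j(\beta_{0z_j})-\xi_j(\beta),\qquad u_j(\beta)=x_j'(\beta-\beta_{0z_j}),\qquad \rho(\beta)=\min_i|\beta-\beta_{0i}|,$$
$$L_n(\beta)=L_n(\beta;\mathcal C)=\sum_{j\in\mathcal C^{(n)}}\ell_j(\beta),\qquad G_n(\mathcal C)=\sup_\beta L_n(\beta;\mathcal C).$$
Then $D_n(\Pi)-D_n(\Pi_0)=\{q(k)-q(k_0)\}A_n-R_n(\Pi)$, where
$$R_n(\Pi)=\sum_{s=1}^kG_n(\mathcal C_s)-\sum_{i=1}^{k_0}G_n(\mathcal O_i)\tag{2}$$
is the log-likelihood gained over the true partition. Note that $G_n(\mathcal C)\ge0$ whenever $\mathcal C$ lies in one true cluster.

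A finite set $S$ of objects is *separated* if there is $v\ne0$ such that, for $j\in S$, $y_j=1$ when $x_j'v>0$ and $y_j=0$ when $x_j'v<0$. If $S$ is not separated, then (1) and compactness of the unit sphere give
$$\sum_{j\in S}\xi_j(\beta)\ge c_S|\beta|\quad\text{for all }\beta,\text{ with some }c_S>0.\tag{3}$$

The letters $c,C$ denote positive nonrandom constants that may change from line to line. All asymptotic statements are almost sure. Terms $O(\cdot)$ and $o(\cdot)$ may depend on the sample path, but are uniform in $\beta$. We use two standard facts.

**(F1)** If $e_j$ are uniformly bounded martingale differences and $f_j$ are predictable, then $\sum_{j\le n}f_je_j$ converges on $\{\sum f_j^2<\infty\}$ and is $o(\sum_{j\le n}f_j^2)$ elsewhere (Lai and Wei (1982), Lemma 2).

**(F2)** If $Y_j\in[0,1]$ are adapted, then $\sum_{j\le n}Y_j=(1+o(1))\sum_{j\le n}E(Y_j\mid\mathcal F_{j-1})+O(1)$ (Freedman (1973)).

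## 3 Asymptotic Property of Sequential Classifications

We make the following assumptions.

**(A)** There is $a_0>0$ such that $|\mathcal O_i^{(n)}|\ge a_0n$ for all $i$ and all large $n$.

**(X)** $x_j=(1,t_j')'$ with $t_j\in\mathbb R^d$ and $d=p-1\ge1$. The $t_j$ have densities that are uniformly bounded, vanish outside a fixed ball, and are uniformly bounded away from zero on a fixed cube $U$.

**(M)** The $m_j$ are bounded. With $B_n=|\{j\le n:m_j=1\}|$, the limit $\alpha=\lim\log(1+B_n)/\log n$ exists.

**Remark 3.1** The covariate distribution may vary between objects, and hence between clusters. After an affine change of covariates we may take $U=[-1,1]^d$. Almost surely, any $p$ of the $x_j$ are linearly independent. The $\pi_j$ stay away from 0 and 1, so $c\le\xi_j(\beta_{0z_j})\le C$ and $\ell_j(\beta)\le C$ for all $\beta$.

Define
$$r=\begin{cases}p-1,&k_0=1,\\ p,&k_0\ge2,\end{cases}\qquad\qquad \kappa=\max\{\alpha(p-1),\ r/3\}.$$

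**Theorem 3.1.** *Suppose that (A), (X) and (M) hold.*

*(i) Every sequential classification with $k\ge k_0$ clusters satisfies*
$$\limsup_{n\to\infty} R_n(\Pi)/\log n\le(k-k_0)\kappa\quad a.s.$$

*(ii) Every sequential classification with $k<k_0$ clusters satisfies $\limsup R_n(\Pi)/n<0$ a.s.*

*(iii) For each $k>k_0$ there is a sequential classification with $k$ clusters such that*
$$R_n(\Pi)/\log n\to(k-k_0)\kappa\quad a.s.$$
*If $k_0=1$, the same rule works for all values of $\beta_{01}$.*

The threshold for the penalty follows at once.

**Corollary 3.1.** *Suppose also that $A_n=o(n)$. Then $\Pi_0$ is a.s. eventually preferred to any given sequential classification with $k<k_0$ clusters. The same holds for $k>k_0$ if*
$$\liminf_{n\to\infty}\frac{\{q(k)-q(k_0)\}A_n}{(k-k_0)\log n}>\kappa.$$
*If the upper limit of this ratio is less than $\kappa$, then some sequential classification with $k$ clusters is a.s. eventually preferred to $\Pi_0$.*

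The next result shows that the logarithmic gain requires feedback from past responses. Ill-conditioned designs within clusters do not produce it by themselves.

**Theorem 3.2.** *Under (A), (X) and (M), every response-free classification satisfies $\limsup R_n(\Pi)/\log\log n<\infty$ a.s.*

We first bound the gain of a single cluster.

**Proposition 3.1.** *Under (X) and (M), every predictable set $\mathcal C$ satisfies $\limsup G_n(\mathcal C)/\log n\le\kappa$ a.s.*

*Proof.* Write $N=|\mathcal C^{(n)}|$ and $\rho=\rho(\beta)$. Call $\beta$ *competitive* if $|\beta|\le n\log n$ and $L_n(\beta)\ge0$. By Lemma 2 it suffices to bound $L_n$ at competitive points, at the cost of an error $o(\log n)$.

For competitive $\beta$ and large $n$, Lemma 3 gives
$$\sum_{j\in\mathcal C^{(n)}}\min\{1,u_j(\beta)^2\}\le C\log n.\tag{4}$$
Let $\rho>0$ and $0<\delta\le1$. Count the objects with $|u_j(\beta)|>\delta$ by (4), and the others by Lemma 1. This gives
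$$N\le C\delta^{-2}\log n+C(n\delta/\rho+\log n).$$
The choice $\delta=\min\{1,(\rho/n)^{1/3}\}$ yields $N\le C\{1+(n/\rho)^{2/3}\}\log n$. Since $\rho\le2n\log n$, we obtain
$$\rho\sqrt N\le Cn^{1/3}\rho^{2/3}\log n,\tag{5}$$
which also holds for $\rho=0$. As $\rho\le C(1+|\beta|)$,
$$\log(1+\rho\sqrt N)\le\tfrac13\log n+\tfrac23\log(1+|\beta|)+O(\log\log n).\tag{6}$$
Substitution in Lemma 5(a) gives
$$L_n(\beta)\le\tfrac p3\log n+\left(\tfrac{2p}3-1\right)\log(1+|\beta|)+O(\log\log n).$$
Because $2p/3>1$ and $|\beta|\le n\log n$, every predictable set satisfies
$$G_n(\mathcal C)\le(p-1+o(1))\log n.\tag{7}$$
We now improve (7) on each of two complementary events.

Suppose first that $\mathcal C^{(n_0)}$ is not separated for some $n_0$. The bound (7) holds simultaneously for the countably many predictable sets $\mathcal C\setminus\{1,\ldots,l\}$. Together with (3), it gives
$$L_n(\beta)\le O(\log n)-c_{\mathcal C^{(n_0)}}|\beta|\quad\text{for all }\beta.$$
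Hence
$$L_n(\beta)\ge0\quad\text{implies}\quad|\beta|=O(\log n).\tag{8}$$
Now (6) and Lemma 5 give $G_n(\mathcal C)\le(r/3)\log n+O(\log\log n)$. Here we use part (b) of that lemma if $k_0=1$ and part (a) otherwise.

Suppose next that every $\mathcal C^{(n)}$ is separated. An object with $0<y_j<1$ must lie on the separating hyperplane, so $\mathcal C$ contains at most $p-1$ such objects. If $m_j\ge2$, then $P(0<y_j<1\mid\mathcal F_j^-)\ge c$. By (F2), $\mathcal C$ therefore contains only finitely many objects with $m_j\ge2$, and their contribution to $L_n$ is bounded above.

The proof of (7) uses only (X), boundedness of the $m_j$, and the conditional law of $y_j$ given $\mathcal F_j^-$. It therefore applies along the nonrandom subsequence of binary objects, if that subsequence is infinite. In either case
$$G_n(\mathcal C)\le(p-1+o(1))\log(1+B_n)+O(1)=\{\alpha(p-1)+o(1)\}\log n.\qquad\square$$

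*Proof of Theorem 3.1(i) and (ii).* If $N\ge a_0n/k$, then (5) shows that every competitive $\beta$ satisfies
$$\rho(\beta)\le Cn^{-1/2}(\log n)^3.\tag{9}$$
By Lemmas 5(a) and 2, a cluster of this size has $G_n\le o(\log n)$. In particular,
$$0\le G_n(\mathcal O_i)=o(\log n).\tag{10}$$
For each large $n$ and each $i$, choose $s(i)$ with $|\mathcal C_{s(i)}^{(n)}\cap\mathcal O_i|\ge a_0n/k$.

**Case 1: The indices $s(i)$ are distinct.** These $k_0$ clusters contribute at most $o(\log n)$ to (2). By Proposition 3.1, each of the other $k-k_0$ contributes at most $(\kappa+o(1))\log n$.

**Case 2: $s(i)=s(l)$ for some $i\ne l$.** This always happens when $k<k_0$. Every $\beta$ is at distance at least $|\beta_{0i}-\beta_{0l}|/2$ from one of these two parameters. By Lemma 1 there is thus a fixed $\delta\in(0,1)$ such that, for large $n$ and all $\beta$, at least $a_0n/(2k)$ members of $\mathcal C_{s(i)}^{(n)}$ have $|u_j(\beta)|>\delta$. Lemmas 3 and 2 give $G_n(\mathcal C_{s(i)})\le-cn$. The other clusters obey (7), so $R_n(\Pi)\le-cn$ for large $n$. $\square$

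*Proof of Theorem 3.2.* We have $G_n(\mathcal C)\le\sum_iG_n(\mathcal C\cap\mathcal O_i)$, so it suffices to treat a response-free set $\mathcal C\subseteq\mathcal O_i$. Condition on all the covariates, which makes $\mathcal C$ nonrandom. If it is finite, then $G_n(\mathcal C)=O(1)$.

Otherwise consider its first $N$ members. As $v\ne0$ varies, the signs of the $x_j'v$ form $O(N^p)$ patterns, each with at most $p-1$ zeros. These members are therefore separated with probability $O(N^p(1-c)^N)\to0$. Hence (8) holds a.s.

Put $J_n=I+\sum_{j\in\mathcal C^{(n)}}x_jx_j'$ for $n\ge0$, and write $|v|_J^2=v'Jv$. By (4) and (8), $L_n(\beta)\ge0$ implies $|\beta-\beta_{0i}|_{J_n}^2=O((\log n)^3)$.

Let $H_l$ be the first $J_n$ with determinant at least $2^l$. For $l=\lfloor\log_2\det J_n\rfloor=O(\log n)$, the eigenvalues of $H_l^{-1}J_n$ are at least 1 and have product less than 2. Thus $H_l\preceq J_n\preceq2H_l$. Apply Lemma 4, conditionally on the covariates, with
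$$g(\beta)=\sum_{l\ge0}\frac{(\det H_l)^{1/2}}{(l+1)^2\,(1+|\beta-\beta_{0i}|_{H_l})^{p+1}},\qquad K=\{v:|v|_{J_n}\le1\}.$$
Since $\operatorname{vol}K=c(\det J_n)^{-1/2}$, it gives $L_n(\beta)\le O(\log\log n)$. $\square$

**Remark 3.2** Predictability cannot be dropped. Move every object with $y_j=0$ from its true cluster into one extra cluster. This partition is nested. Letting the intercept of the extra cluster tend to $-\infty$ and using (10) gives $R_n\ge cn$ for large $n$. In particular, Corollary 3.1 is not a consistency statement for the minimizer of $D_n$ over all partitions.

## 4 Two Classifications That Attain the Bound

Each construction extracts one spurious cluster from a nonrandom pool $\mathcal P$ of objects, using a working value $\tilde\beta_j$ for $\beta_{0z_j}$. If $k_0\ge2$, take $\tilde\beta_j=\beta_{0z_j}$. If $k_0=1$, take the maximum likelihood estimate from the first $j-1$ objects, or 0 when no unique maximizer exists.

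For $k_0=1$, the set $\{\beta:L_n(\beta;\mathcal O_1)\ge0\}$ is convex and contains $\beta_{01}$, so it eventually lies in the ball given by (9). In both cases, therefore, $\tilde\beta_j$ is $\mathcal F_{j-1}$-measurable and
$$\tilde\beta_j-\beta_{0z_j}=o(\delta_j),\qquad\text{where }\delta_j=j^{-1/3}/\log(j+2).\tag{11}$$

### 4.1 A cluster that stays separated

The first rule keeps track of hyperplanes that separate the responses accepted so far. It accepts an object when the fraction of these hyperplanes predicting a success nearly equals the success probability. The idea is related to probabilistic bisection (Horstein (1963)) and to the adversary in mistake-bound learning (Littlestone (1988)).

**Proposition 4.1.** *Suppose that (A), (X) and (M) hold, and let $\mathcal P$ be an infinite pool of objects with $m_j=1$. Some predictable $\mathcal C\subseteq\mathcal P$ satisfies $\liminf G_n(\mathcal C)/\log|\mathcal P^{(n)}|\ge p-1$ a.s.*

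*Proof.* Renumber the pool as $1,2,\ldots$, and let $\mathcal F_{j-1}$ contain everything observed before its $j$th member. Write $x=(\bar x',\tau)'$, where $\bar x\in\mathbb R^d$ includes the intercept and $\tau$ is the last covariate. Start from $W_0=\{a\in\mathbb R^d:\|a\|_1\le1/2\}$. Given the convex body $W_{j-1}$, put
$$F_j(x)=\frac{\operatorname{vol}\{a\in W_{j-1}:a'\bar x\le\tau\}}{\operatorname{vol}W_{j-1}},\qquad\epsilon_j=\frac1{\log(j+2)}.$$
Accept $j$ into $\mathcal C$ if
$$t_j\in U,\qquad0<F_j(x_j)<1,\qquad|F_j(x_j)-h(x_j'\tilde\beta_j)|\le\epsilon_j.$$
In that case let $W_j$ be the part of $W_{j-1}$ where $(2y_j-1)(\tau_j-a'\bar x_j)\ge0$. Otherwise let $W_j=W_{j-1}$.

*The gain in terms of volume.* An interior point $a$ of $W_n$ strictly separates all accepted responses. Along $\beta=\lambda(-a',1)'$, their losses tend to zero as $\lambda\to\infty$. Thus
$$G_n(\mathcal C)=\sum_{j\in\mathcal C^{(n)}}\xi_j(\beta_{0z_j})\ge c|\mathcal C^{(n)}|.\tag{12}$$
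At an acceptance the volume is multiplied by $F_j(x_j)$ if $y_j=1$, and by $1-F_j(x_j)$ if $y_j=0$. Along $\mathcal C$ we have $F_j(x_j)-\pi_j\to0$, and $\pi_j$ stays away from 0 and 1. Consequently
$$\log(1/\operatorname{vol}W_n)=(1+o(1))G_n(\mathcal C)+O(1).\tag{13}$$

*The rate of acceptance.* Fix $\bar x\in\{1\}\times[-1,1]^{d-1}$. Let $\omega\le1$ be the length of the range of $a'\bar x$ over $W_{j-1}$. As $\tau$ runs through $[-1/2,1/2]$, the function $F_j$ rises from 0 to 1. Its derivative is at most $d/\omega$, because $W_{j-1}$ contains the two cones joining a section $\{a'\bar x=\tau\}$ to points at which $a'\bar x$ is extreme.

For large $j$, the function $h(x'\tilde\beta_j)$ is uniformly Lipschitz in $\tau$ and stays away from 0 and 1. The difference $F_j-h$ therefore has a zero in $[-1/2,1/2]$ and Lipschitz constant at most $C/\omega$. It follows that an interval of values of $\tau$, of length at least $c\epsilon_j\omega$, leads to acceptance.

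If $a,a^*$ realize the diameter of $W_{j-1}$, then $\omega\ge|(a-a^*)'\bar x|$. By equivalence of norms, the average of this quantity over $\bar x$ is at least $c|a-a^*|$. By (X), for large $j$,
$$P(j\in\mathcal C\mid\mathcal F_{j-1})\ge c\epsilon_j\operatorname{diam}W_{j-1}.$$
Now (F2), monotonicity and (12) give $n\epsilon_n\operatorname{diam}W_n\le CG_n(\mathcal C)+O(1)$. Since $\operatorname{vol}W_n\le(\operatorname{diam}W_n)^d$, (13) yields
$$(1+o(1))G_n(\mathcal C)+d\log\{1+G_n(\mathcal C)\}\ge d\log n-O(\log\log n).$$
Hence $G_n(\mathcal C)\ge(d-o(1))\log n$. $\square$

### 4.2 A cluster sampled where its curve is correct

The second rule accepts an object only when the curve fitted to the spurious cluster nearly agrees with that object's own curve at $x_j$. Such objects carry almost no evidence against the fitted curve, but they still supply noise to fit. This is the mechanism of the example of Lai and Wei (1982), and we use their recursion for the quadratic form.

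**Proposition 4.2.** *Suppose that (A), (X) and (M) hold, and that $|\mathcal P^{(n)}\cap\mathcal O_i|\ge cn$ for all $i$ and large $n$. Some predictable $\mathcal C\subseteq\mathcal P$ satisfies $\liminf G_n(\mathcal C)/\log n\ge r/3$ a.s.*

*Proof. Step 1: choice of a target.* Write $x(t)=(1,t')'$. We choose $b\in\mathbb R^p$, interior points $s_1,\ldots,s_r$ of $U$, and labels $i_1,\ldots,i_r$ with two properties:

- the vectors $x(s_1),\ldots,x(s_r)$ are linearly independent;
- each function $t\mapsto x(t)'(b-\beta_{0i_l})$ is nonconstant and vanishes at $s_l$.

If $k_0=1$, let $\iota=(0,\ldots,0,1)'$ and $b=\beta_{01}+\iota$. Take $p-1$ affinely independent points whose last coordinate is zero.

If $k_0\ge2$, take distinct points $s_1,s_p$ at which $x(t)'(\beta_{01}-\beta_{02})\ne0$. Choose $b$ with
$$x(s_1)'(b-\beta_{01})=x(s_p)'(b-\beta_{02})=0.$$
Each of these two affine functions is nonzero at the other point. Complete $s_1$ to $p-1$ affinely independent interior points on the zero set of the first function. Give these points label 1, and give $s_p$ label 2. The second true curve thus supplies one more direction.

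Choose disjoint balls $U_l\subseteq U$ around the $s_l$, so small that one vector $x(t)$ from each ball always gives a Gram determinant of at least $c$. Then choose $\epsilon>0$ such that, whenever $|v-(b-\beta_{0i_l})|\le2\epsilon$ and $0<\delta\le1$,
$$c\delta\le\operatorname{vol}\{t\in U_l:|x(t)'v|\le\delta\}\le C\delta.\tag{14}$$
Put $b_j=\tilde\beta_j+\iota$ if $k_0=1$, and $b_j=b$ otherwise. Then $b_j\to b$. For $k_0=1$, none of $U_l$, $\epsilon$ and $b_j$ requires knowledge of $\beta_{01}$.

*Step 2: the rule.* Start with $\theta_0=0$ and $V_0=I$. Before examining object $j$, reset $\theta_{j-1}$ to $b_j$ if $|\theta_{j-1}-b_j|>\epsilon$. Put
$$\gamma_j=x_j'(\theta_{j-1}-\tilde\beta_j),\qquad w_j=m_jh'(x_j'\tilde\beta_j),\qquad\tilde e_j=m_j\{y_j-h(x_j'\tilde\beta_j)\}.$$
Accept $j\in\mathcal P$ if $|\gamma_j|\le\delta_j$ and, for some $l$, $t_j\in U_l$ and $z_j=i_l$. On acceptance set
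$$V_j=V_{j-1}+w_jx_jx_j',\qquad\theta_j=\theta_{j-1}+V_j^{-1}x_j(\tilde e_j-w_j\gamma_j).\tag{15}$$
Otherwise leave both unchanged.

For large $j\in\mathcal P\cap\mathcal O_{i_l}$, (14) shows that the conditional probability of acceptance through $U_l$, given $\mathcal F_{j-1}$, lies between $c\delta_j$ and $C\delta_j$. By (F2), each ball eventually supplies at least $cn\delta_n$ members of $\mathcal C^{(n)}$. Since $\sum\delta_j^3<\infty$, (F2) also gives
$$\sum_{j\in\mathcal C}\delta_j^2<\infty.\tag{16}$$

The determinant of $V_n$ is the sum of the Gram determinants of all subfamilies of $\{w_j^{1/2}x_j:j\in\mathcal C^{(n)}\}$, and $w_j\ge c$ eventually. Keeping the subfamilies with one member from each ball gives
$$(2r/3-o(1))\log n\le\log\det V_n=O(\log n).\tag{17}$$

*Step 3: convergence of $\theta_n$.* The inverse update formula gives $V_{j-1}^{-1}-V_j^{-1}\succeq w_jV_j^{-1}x_jx_j'V_j^{-1}$ for $j\in\mathcal C$. Taking traces and summing,
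$$\sum_{j\in\mathcal C}w_j|V_j^{-1}x_j|^2\le p.\tag{18}$$
Let $e_j=m_j(y_j-\pi_j)$. By (11), $\tilde e_j-w_j\gamma_j=e_j+O(\delta_j)$ on $\mathcal C$. The series of increments in (15) therefore converges: its martingale part by (F1) and (18), and the remainder by (16), (18) and the Cauchy–Schwarz inequality.

Between two consecutive late resets, the increments would have to sum to a vector of length at least $\epsilon/2$. Hence there are only finitely many resets, and $\theta_n$ converges.

*Step 4: the quadratic gain.* Fix $n_0$ beyond the last reset. The remaining sums run over $j\in\mathcal C$ with $n_0<j\le n$. Put $\tilde u_j(\beta)=x_j'(\beta-\tilde\beta_j)$ and
$$Q_n(\beta)=\sum\{\tilde e_j\tilde u_j(\beta)-\tfrac12w_j\tilde u_j(\beta)^2\}-\tfrac12(\beta-\theta_{n_0})'V_{n_0}(\beta-\theta_{n_0}).$$
Completing the square at each acceptance shows that $\theta_n$ maximizes $Q_n$, and that
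$$Q_n(\theta_n)=\sum\{\tilde e_j\gamma_j-\tfrac12w_j\gamma_j^2\}+\tfrac12\sum\lambda_j(\tilde e_j-w_j\gamma_j)^2,\qquad\lambda_j=x_j'V_j^{-1}x_j.$$
The first sum has terms $e_j\gamma_j+O(\delta_j^2)$, so it converges by (F1) and (16).

Since $E(e_j^2\mid\mathcal F_j^-)=w_j+o(1)$, (F1) shows that the second sum is $(1+o(1))\sum w_j\lambda_j+O(1)$. Moreover $w_j\lambda_j=1-\det V_{j-1}/\det V_j$, and $\lambda_j\to0$ along $\mathcal C$ by (18). Hence
$$Q_n(\theta_n)=(\tfrac12+o(1))\log\det V_n.\tag{19}$$

*Step 5: return to the likelihood.* Taylor's formula gives
$$\ell_j(\beta)=\ell_j(\tilde\beta_j)+\tilde e_j\tilde u_j(\beta)-\tfrac12w_j\tilde u_j(\beta)^2+O(|\tilde u_j(\beta)|^3).$$
Here $\ell_j(\tilde\beta_j)=e_ju_j(\tilde\beta_j)+O(\delta_j^2)$, and its sum over $\mathcal C$ converges by (11), (16) and (F1).

For $j\in\mathcal C$ we have $|\tilde u_j(\theta_n)|\le\delta_j+C|\theta_n-\theta_{j-1}|$. This tends to zero as $j\to\infty$, uniformly in $n\ge j$. With $T_n=\sum\tilde u_j(\theta_n)^2$, it follows that for every fixed $\zeta>0$,
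$$|L_n(\theta_n)-Q_n(\theta_n)|\le\zeta T_n+O(1).\tag{20}$$
As $\theta_n$ is bounded, Lemma 3 together with (11) and (16) gives $L_n(\theta_n)\le O(\log n)-cT_n$. Since $Q_n(\theta_n)\ge0$ eventually, (20) with small $\zeta$ yields $T_n=O(\log n)$. Using (20) again, $L_n(\theta_n)=Q_n(\theta_n)+o(\log n)$. The claim follows from (17) and (19). $\square$

*Proof of Theorem 3.1(iii).* If $\kappa=r/3$, deal the members of each $\mathcal O_i$ in turn into $k-k_0$ pools, and apply Proposition 4.2 to each pool. If $\kappa>r/3$, deal the binary objects in turn into $k-k_0$ pools. Each then has $n^{\alpha+o(1)}$ members among the first $n$ objects, and we apply Proposition 4.1.

Leave every object that is not accepted in its true cluster. These $k_0$ clusters have $G_n\ge0$. By (2) and (10),
$$R_n(\Pi)\ge\{(k-k_0)\kappa-o(1)\}\log n,$$
and part (i) gives the matching upper bound. For $k_0=1$, neither rule uses $\beta_{01}$. $\square$

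## Appendix

Throughout, (X) holds and the $m_j$ are bounded. Lemma 3 is a standard Hellinger-type likelihood inequality (compare Wong and Shen (1995)). Lemma 4 uses the method of mixtures (Robbins (1970)).

**Lemma 1.** *Almost surely, for all large $n$, all unit vectors $v$ and all $w>0$,*
$$|\{j\le n:|x_j'v|\le w\}|\le C(nw+\log n).$$
*For $w=1/n$, the left side is $o(\log n)$ uniformly in $v$.*

*Proof.* We have $P(|x_j'v|\le w)\le Cw$. Indeed, if the last $d$ coordinates of $v$ have sufficiently small norm, then $|x_j'v|\ge1/2$. Otherwise $x_j'v$ has a uniformly bounded density.

We may assume $w\le1$. At the cost of increasing $w$ by $C/n$, restrict $v$ to a $1/n$-net of the sphere and $w$ to multiples of $1/n$. This leaves polynomially many pairs. A sum $S$ of independent indicators with mean $\mu$ satisfies $P(S\ge s)\le(e\mu/s)^s$. For the first claim take $s=e^2\mu+C\log n$. For the second, where $\mu\le C$, take $s=\zeta\log n$ with any fixed $\zeta>0$. The union bound and the Borel–Cantelli lemma finish the proof. $\square$

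**Lemma 2.** *Almost surely, uniformly over all sets $\mathcal C$,*
$$G_n(\mathcal C)\le\sup_{|\beta|\le n\log n}L_n(\beta;\mathcal C)+o(\log n).$$

*Proof.* If $|\beta|>n\log n$, put $v=\beta/|\beta|$ and $\beta^*=(n\log n)v$. By (1),
$$\xi_j(\beta^*)\le\xi_j(\beta)+m_je^{-|x_j'\beta^*|}.$$
The last terms sum to at most $C(1+|\{j\le n:|x_j'v|\le1/n\}|)$. Apply Lemma 1. $\square$

**Lemma 3.** *Let $\mathcal C$ be predictable. Almost surely, for all large $n$ and all $|\beta|\le n\log n$,*
$$L_n(\beta)\le C\log n-c\sum_{j\in\mathcal C^{(n)}}\min\{1,u_j(\beta)^2\}.$$

*Proof.* With $\eta=x_j'\beta_{0z_j}$ and $u=u_j(\beta)$,
$$-\log E(e^{\ell_j(\beta)/2}\mid\mathcal F_j^-)=m_j\{\tfrac12\psi(\eta)+\tfrac12\psi(\eta+u)-\psi(\eta+u/2)\}.$$
The derivative of the right side in $u$ has the sign of $u$. Since $\eta$ is bounded, the right side is at least $cu^2$ for $|u|\le1$, and hence at least $c\min(1,u^2)$ everywhere.

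Thus $Z_n(\beta)=L_n(\beta)/2+c\sum_{j\in\mathcal C^{(n)}}\min\{1,u_j(\beta)^2\}$ satisfies $Ee^{Z_n(\beta)}\le1$. It is $Cn$-Lipschitz in $\beta$, and the ball of radius $n\log n$ has a $1/n$-net of polynomial size. Apply Markov's inequality on the net, followed by the Borel–Cantelli lemma. $\square$

**Lemma 4.** *Let $\mathcal C$ be predictable, let $g\ge0$ be a nonrandom integrable function on $\mathbb R^p$, and fix $C_0$. Almost surely,*
$$L_n(\beta)\le-\log\Big\{\operatorname{vol}(K)\inf_{\beta+K}g\Big\}+O(1),$$
*uniformly over $n$, $\beta$ and convex bodies $K=-K$ such that*
$$\sum_{j\in\mathcal C^{(n)}}h'(x_j'(\beta+\tau v))(x_j'v)^2\le C_0\qquad(v\in K,\ 0\le\tau\le1).\tag{21}$$

*Proof.* The integral $M_n=\int e^{L_n(b)}g(b)\,db$ is a nonnegative martingale, so $\sup_nM_n<\infty$ a.s. On at least half of $K$ we have $v'\nabla L_n(\beta)\ge0$. There, Taylor's formula and (21) give $L_n(\beta+v)\ge L_n(\beta)-C$. Hence $M_n\ge c\,e^{L_n(\beta)}\operatorname{vol}(K)\inf_{\beta+K}g$. $\square$

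**Lemma 5.** *Let $\mathcal C$ be predictable, $N=|\mathcal C^{(n)}|$ and $\rho=\rho(\beta)$. Almost surely, uniformly over $|\beta|\le n\log n$ with $L_n(\beta)\ge0$:*

*(a) $L_n(\beta)\le p\log(1+\rho\sqrt N)-\log(1+|\beta|)+O(\log\log n)$, provided $N\ge1$;*

*(b) if $k_0=1$, then $L_n(\beta)\le(p-1)\log(1+\rho\sqrt N)+O(\log\log n)$.*

When $N=0$ we have $L_n\equiv0$, so the bounds on $G_n$ deduced from this lemma in Section 3 hold trivially.

*Proof.* Let $N\ge1$. Take
$$g(\beta)=\sum_i\phi(|\beta-\beta_{0i}|),\qquad\phi(s)=s^{-p}(1+|\log s|)^{-2}.$$
Then $g$ is integrable, and $\phi$ is nonincreasing because $p\ge2$. Both sets $K$ below lie in a ball of radius $C(\rho+N^{-1/2})$ about the origin. Also $n^{-1/2}\le\rho+N^{-1/2}\le n^2$ for large $n$. Therefore
$$\inf_{\beta+K}g\ge c(\rho+N^{-1/2})^{-p}(\log n)^{-2}.\tag{22}$$

For (a), take
$$K=\{s\beta+v:\ |s|\le\tfrac12N^{-1/2},\ |v|\le N^{-1/2}\}.$$
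Since $h'(\eta)\le e^{-|\eta|}$, each term in (21) is at most $Ce^{-|x_j'\beta|/2}\{1+(x_j'\beta)^2\}/N\le C/N$. Moreover $\operatorname{vol}K\ge c(1+|\beta|)N^{-p/2}$. Lemma 4 and (22) give (a).

For (b), take
$$K=\{s(\beta-\beta_{01})+v:\ |s|\le1/\log n,\ |v|\le N^{-1/2}\}.$$
For large $n$, each term in (21) is at most
$$Ce^{-|u_j(\beta)|/2}\frac{u_j(\beta)^2}{(\log n)^2}+\frac CN\le C\,\frac{\min\{1,u_j(\beta)^2\}}{(\log n)^2}+\frac CN.$$
By Lemma 3, these terms have a bounded sum. Finally $\operatorname{vol}K\ge c(\rho+N^{-1/2})N^{-(p-1)/2}/\log n$, and Lemma 4 with (22) gives (b). $\square$
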